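# Flat discs minimise the Busemann–Hausdorff volume of expected norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normed space, a segment is a shortest curve between its endpoints. Busemann conjectured the counterpart in higher dimensions: the density of the $k$-dimensional Hausdorff measure is convex, so that a flat $k$-disc has the least volume among surfaces with its boundary. This is known in dimensions one and two and in codimension one. In the other dimensions it has remained open even for $\ell_1^n$.

We study the conjecture for norms obtained by averaging a random Euclidean norm. These are the tangent norms of the expected-length geometry of a stochastic generative model. They are also exactly the norms of the finite-dimensional subspaces of $L_1$, and include $\ell_p^n$ for $1\le p\le 2$.

We prove the conjecture for all these norms, in every dimension and codimension. Each plane is the range of a random linear projection that does not increase volume on average. The proof compares two Monge–Ampère operators, one quaternionic and one complex.

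## 1 Introduction

A stochastic map pulls the Euclidean metric back to a random metric tensor $G$. Pouplin et al. (2022) showed that expected lengths are then measured by a Finsler metric, $\|v\|_F=\mathbb E\sqrt{v^\top Gv}$, and they equipped it with the Busemann–Hausdorff volume. Lengths commute with this expectation, but volumes do not. A flat disc minimises volume for each realisation of a constant tensor $G$, and this does not tell us whether it minimises the volume of $\|\cdot\|_F$.

For an arbitrary norm, this is an old question. Busemann conjectured that the $k$-volume density, defined on simple $k$-vectors, extends to a convex function on $\Lambda^k\mathbb R^n$ (Busemann & Petty, 1956, Problem 10; Thompson, 1996, Problem 7.7.1). Such an extension implies that flat discs minimise volume among oriented surfaces.

**In this paper**, we treat the norm as an average of Riemannian objects, and project onto a plane orthogonally for a suitable random inner product. We obtain the following:

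1. For every expected norm, every plane is the range of a random linear projection that does not increase the Busemann–Hausdorff volume in expectation.
2. Busemann's conjecture therefore holds for every $k$ in every finite-dimensional subspace of $L_1$. Flat discs minimise volume there among orientable and non-orientable surfaces.
3. The Plateau problem for Hausdorff mass can be solved in these spaces in every codimension.

### 1.1 Outline of the paper

Section 2 introduces expected norms and states the main result. Section 3 derives it from a sharp inequality between two planes of $\ell_1^N$, which combines an upper and a lower bound on one integral. Section 4 gives the applications. Appendix A collects the quaternionic calculus that we use, and Appendix B proves the two bounds in full.

### 1.2 Related works

**Convexity of volume densities.** Busemann (1949) settled codimension one, and Burago & Ivanov (2012) settled $k=2$; see also Bernig (2014). Vasilyev (2022) treated real codimension two in complex normed spaces. These results do not cover three-dimensional planes of $\ell_1^5$. In subspaces of $L_1$, the Holmes–Thompson density is convex because it has a Crofton formula (Schneider & Wieacker, 1997). The Hausdorff measure has no such formula in general (Schneider, 2001).

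**Projections that decrease volume.** Averages of linear maps are implicit in the work of Burago and Ivanov. De Pauw & Vasilyev (2018) formalised them as *density contractors*, constructed them for $k=2$ and $k=n-1$, and applied them to the Plateau problem. Averaging is necessary: some 2-plane of $\ell_1^4$ admits no single linear projection that does not increase area (Vasilyev, 2022).

**Origins of the tools.** Eskenazis et al. (2018) and Nayar & Tkocz (2018) used Gaussian mixtures to study sections of the cross-polytope. Proposition 3.1 is a dimensional reduction of the type found by Parisi & Sourlas (1979). Its integrand comes from the toric hyperkähler metrics of Bielawski & Dancer (2000), and a related volume formula appears in Gulotta et al. (2011). Proposition 3.2 is an analogue of the reverse Aleksandrov estimate of Le (2017).

The change of variables in Appendix B.2 is modelled on the hypercomplex quotient of Joyce (1991), and the graded ring on abelian Coulomb branches (Bullimore et al., 2017). Complex and quaternionic Hessians are compared in Sroka (2022). Using Yau's theorem to turn a pointwise inequality into a global one follows Demailly (1993). Our overall strategy was suggested by the bounds on the Yamabe constant in Gursky (1994).

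## 2 Expected norms and random projections

### 2.1 Expected norms

**Definition 2.1.** Let $G$ be a random positive semidefinite $n\times n$ matrix with $\mathbb E\sqrt{\operatorname{tr}G}<\infty$. If $\|v\|_F=\mathbb E\sqrt{v^\top Gv}$ is positive for all $v\neq0$, we call it an **expected norm**.

The following description is standard.

**Proposition 2.1.** *The expected norms are the norms of the finite-dimensional subspaces of $L_1[0,1]$. Each is a locally uniform limit of norms $\sum_{i=1}^N|\ell_i(v)|$ with $\ell_i$ linear.*

**Proof.** If $g$ is an independent standard Gaussian vector and $Y=\sqrt{\pi/2}\,G^{1/2}g$, then $\|v\|_F=\mathbb E|Y\cdot v|$. Conversely, $\mathbb E|Y\cdot v|$ is the expected norm of $G=YY^\top$. The law of large numbers gives the approximation. ∎

In particular, $\ell_p^n$ has an expected norm for $1\le p\le2$, through its classical embedding in $L_1$.

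### 2.2 Volume and random projections

**Definition 2.2.** Let $\omega_k$ be the volume of the Euclidean unit $k$-ball. For an $n\times k$ matrix $B$, set
$$I(B)=\int_{\mathbb R^k}e^{-\|Bx\|_F}\,dx=k!\,\mathrm{vol}\{x:\|Bx\|_F\le1\},\qquad V_F(B)=\frac{k!\,\omega_k}{I(B)}.$$
We call $V_F$ the **Busemann–Hausdorff density**. The **volume** of a Lipschitz map $\varphi$ from a $k$-manifold to $\mathbb R^n$ is $\int V_F(d\varphi)$.

The number $V_F(B)$ depends only on the wedge product of the columns of $B$, and vanishes when they are dependent. It is continuous in the seminorm $x\mapsto\|Bx\|_F$. For an embedded surface, the volume is the Hausdorff measure of the norm (Busemann, 1947).

**Proposition 2.2 (main result).** *Let $\|\cdot\|_F$ be an expected norm on $\mathbb R^n$, and let $E$ be a $k$-dimensional subspace. There is a random linear projection $P$ of $\mathbb R^n$ onto $E$ such that*
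$$\mathbb E\,V_F(PB)\le V_F(B)\qquad\text{for every }n\times k\text{ matrix }B.$$

The proof is completed in Section 3.4.

## 3 Comparison of two planes of $\ell_1^N$

We work first with the norm $|\cdot|_1$ on $\mathbb R^N$. Fix an $N\times k$ matrix $A$ of rank $k$ with non-zero rows $a_i$, and let $B$ be an $N\times k$ matrix with rows $b_i$. For $X\in\mathbb R^{k\times3}$, put
$$r_i=|X^\top a_i|,\qquad F(X)=\sum_i r_i,\qquad \Psi_B(X)=\sum_i\frac{b_ia_i^\top}{r_i}.$$
Let $\mathbb S$ be the unit sphere of $\mathbb R^{k\times 3}$ and $c_k=(2\pi)^k/(2k-1)!$. We define
$$\Omega(A,B)=\frac1{(2\pi)^k}\int_{\mathbb R^{k\times3}}e^{-F}|\det\Psi_B|\,dX=\frac1{c_k}\int_{\mathbb S}F^{-2k}|\det\Psi_B|,\tag{1}$$
where the second expression comes from polar coordinates.

### 3.1 A random inner product

**Proposition 3.1.** *We have $\Omega(A,A)=I(A)$.*

**Proof.** Let $\gamma_1,\dots,\gamma_N$ be the inverse squares of independent standard Gaussian variables. For $r>0$,
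$$\mathbb E\,e^{-\gamma_ir^2/2}=e^{-r},\qquad \mathbb E\,\gamma_ie^{-\gamma_ir^2/2}=e^{-r}/r.$$
The determinant of the random tensor $\Gamma=\sum_i\gamma_ia_ia_i^\top$ is affine in each $\gamma_i$. Hence
$$e^{-F}\det\Psi_A=\mathbb E\big[\det\Gamma\;e^{-\operatorname{tr}(X^\top\Gamma X)/2}\big].$$
Integrating in $X$ gives $\Omega(A,A)=(2\pi)^{k/2}\,\mathbb E(\det\Gamma)^{-1/2}$. Integrating $e^{-|Ax|_1}=\mathbb E\,e^{-x^\top\Gamma x/2}$ in $x$ gives the same value for $I(A)$. ∎

By the Cauchy–Binet formula, $|\det\Psi_B|\le C\det\Psi_A$, so $\Omega(A,B)$ is finite. We will draw $X$ with density proportional to $e^{-F}\det\Psi_A$ and use the inner product $\sum_i y_iy_i'/r_i$ on $\mathbb R^N$.

### 3.2 Upper bound

Write $X=(x,\zeta)\in\mathbb R^k\times\mathbb C^k$ by combining two columns into $\zeta$. For $v=(p,q)\in\mathbb C^k\times\mathbb C^k$, consider the constant vector fields
$$Z_v=p\cdot\partial_x+2q\cdot\partial_\zeta,\qquad W_v=-q\cdot\partial_x+2p\cdot\partial_{\bar\zeta}.$$
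Dots always denote bilinear products.

**Definition 3.1.** The **quaternionic Hessian** of a real function $u(X)$ is the Hermitian form
$$\mathcal Du(v,v')=Z_v\overline{Z_{v'}}u+W_v\overline{W_{v'}}u$$
on $\mathbb C^{2k}$. When $\mathcal Du\ge0$, we write $M(\mathcal Du)=(\det\mathcal Du)^{1/2}$. A function on $\mathbb R^{k\times3}\setminus\{0\}$ is **invariant** if $u(XO)=u(X)$ for all $O\in SO(3)$. It is **admissible** if it is smooth, positive, invariant, homogeneous of degree one, and satisfies $\mathcal Du\ge0$.

**Proposition 3.2.** *If $F_0$ and $F_1$ are admissible, then*
$$\int_{\mathbb S}\frac{M(\mathcal DF_1)}{F_0^kF_1^k}\le\int_{\mathbb S}\frac{M(\mathcal DF_0)}{F_0^{2k}}.$$

**Proof.** See Appendix B.1. The Hessians of $1/F_0$ and $1/F_1$ have a common null direction, which lets us integrate by parts on $\mathbb S$. We exchange one Hessian for the other in $k-1$ steps, none of which decreases the integral. ∎

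**Corollary 3.1.** *Every admissible function $F_1$ satisfies*
$$\int_{\mathbb S}\frac{M(\mathcal DF_1)}{F^kF_1^k}\le2^kc_k\,I(A).$$

**Proof.** For $0<\varepsilon\le1$, the function $F^\varepsilon=\sum_i(r_i^2+\varepsilon^2|X|^2)^{1/2}$ is convex and admissible. By (4) and (5) in Appendix A, on $\mathbb S$ we have
$$0\le\mathcal DF^\varepsilon\le3(\Psi_A\oplus\Psi_A)+3N\,\mathrm{Id}\le C(\Psi_A\oplus\Psi_A).$$
The last inequality holds because $r_i\le|a_i|$ and $A$ has rank $k$. Where all $r_i$ are positive, $\mathcal DF^\varepsilon\to2(\Psi_A\oplus\Psi_A)$, so $M(\mathcal DF^\varepsilon)\to2^k\det\Psi_A$.

Apply Proposition 3.2 with $F_0=F^\varepsilon$ and let $\varepsilon\to0$. Dominated convergence and Proposition 3.1 give the result. ∎

### 3.3 Lower bound

**Proposition 3.3.** *Suppose that $B$ has integer entries and rank $k$. Let $\lambda>0$ satisfy $\lambda^2\,\Omega(A,B)<I(B)$. Then there are admissible functions $F_1,F_2,\dots$ such that, almost everywhere,*
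$$\liminf_{j\to\infty}\frac{M(\mathcal DF_j)}{F_j^k}\ge2^k\lambda\,\frac{|\det\Psi_B|}{F^k}.$$

**Proof.** See Appendix B.2. Counting lattice points identifies $I(B)$ with the normalised degree of a projective variety. Yau's theorem distributes this degree according to a density of our choice. We pull the resulting potential back by a map with Jacobian $\det\Psi_B$, and average over rotations. ∎

### 3.4 Results in every dimension

**Proposition 3.4.** *For every $B$ of rank $k$,*
$$I(B)\,\Omega(A,B)\le I(A)^2,\tag{2}$$
*with equality when $B=A$.*

**Proof.** Let $B$ have integer entries. Insert the functions $F_j$ in Corollary 3.1 and apply Fatou's lemma. By (1), we get $\lambda\,\Omega(A,B)\le I(A)$ whenever $\lambda^2\,\Omega(A,B)<I(B)$. This implies (2).

The left side of (2) is unchanged when $B$ is multiplied by a scalar, and it is continuous on matrices of rank $k$. So (2) extends to rational and then to real $B$. The equality case is Proposition 3.1. ∎

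**Proof of Proposition 2.2.** First take $\ell_1^N$ and $E=A\mathbb R^k$. Draw $X$ with density $e^{-F}\det\Psi_A/((2\pi)^kI(A))$, and set
$$Py=A\Psi_A^{-1}\sum_i\frac{y_ia_i}{r_i}.$$
This is the orthogonal projection onto $E$ for the inner product of Section 3.1. It satisfies $PB=A\Psi_A^{-1}\Psi_B^\top$. If $B$ has rank $k$, then (2) gives
$$\mathbb E\,V_F(PB)=V_F(A)\,\mathbb E\frac{|\det\Psi_B|}{\det\Psi_A}=k!\,\omega_k\frac{\Omega(A,B)}{I(A)^2}\le V_F(B).$$
If $B$ has smaller rank, both sides vanish.

For a general expected norm, choose approximating norms $\sum_i|\ell_i|$ by Proposition 2.1, and let $V_j$ be their densities. After a small perturbation, no $\ell_i$ vanishes identically on $E$. Restricting the projections just constructed gives random projections $P_j$ of $\mathbb R^n$ onto $E$. Write $P_j=A_0C_j$, where the columns of $A_0$ are a basis of $E$ and $C_jA_0=\mathrm{Id}$. Then
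$$\mathbb E|\det(C_jB)|\le V_j(B)/V_j(A_0)\qquad\text{for all }B.\tag{3}$$

Take $B$ to be $A_0$ with one column replaced by a vector $v$. Then $\det(C_jB)$ is the corresponding coordinate of $C_jv$. Thus $\mathbb E\|C_j\|$ is bounded, and a subsequence converges in law to some $C$ with $CA_0=\mathrm{Id}$. By the portmanteau theorem, (3) passes to the limit for every $B$. We take $P=A_0C$. ∎

## 4 Applications

### 4.1 Convexity and minimality

**Corollary 4.1.** *For every expected norm and every $k$, the density $V_F$ extends to a convex function on $\Lambda^k\mathbb R^n$.*

**Proof.** Let $P_E$ be the random projection onto $E$. For any $k$-vector $\sigma$, the vector $(\Lambda^kP_E)\sigma$ lies in the line $\Lambda^kE$. So $\sigma\mapsto\mathbb E\,V_F((\Lambda^kP_E)\sigma)$ is subadditive and homogeneous. It is at most $V_F$ on simple vectors, and equals $V_F$ on $\Lambda^kE$. The supremum over $E$ is finite, because simple vectors span. It is the required extension. ∎

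**Corollary 4.2.** *Let $\Delta$ be a compact Lipschitz domain in an affine $k$-plane. Let $\Sigma$ be a compact $k$-manifold, orientable or not. If $\varphi:\Sigma\to\mathbb R^n$ is Lipschitz and maps $\partial\Sigma$ homeomorphically onto $\partial\Delta$, then for every expected norm the volume of $\varphi$ is at least that of $\Delta$.*

**Proof.** Translate the plane to a subspace $E$. For every projection $P$ onto $E$, the map $P\varphi$ has degree one modulo two at interior points of $\Delta$. Its image therefore contains $\Delta$, and by the area formula $\int V_F(P\,d\varphi)$ is at least the volume of $\Delta$. Take expectations and apply Proposition 2.2. ∎

### 4.2 The Plateau problem

**Corollary 4.3.** *Equip $\mathbb R^n$ with an expected norm, let $2\le k<n$, and use coefficients in $\mathbb Z$ or a finite cyclic group. Every compactly supported rectifiable $(k-1)$-cycle bounds a locally rectifiable $k$-chain of least Hausdorff mass.*

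**Proof.** De Pauw & Vasilyev (2018, Theorem 3.6 and Section 4) prove this in any finite-dimensional normed space that satisfies the triangle inequality for cycles. This inequality says that the mass of one simplex of a polyhedral $k$-cycle is at most the total mass of the others.

To check it, project the cycle onto the plane of that simplex. The image is a compactly supported $k$-cycle in a $k$-plane, so it is zero. Hence the projections of the other simplices have total mass at least that of the chosen one. Take expectations and apply Proposition 2.2. ∎

### 4.3 Stochastic decoders

**Corollary 4.4.** *Let $\mathcal Z\subset\mathbb R^k$ be a convex body. Let $f,f_0:\mathcal Z\to\mathbb R^D$ be random $C^1$ maps whose derivatives have integrable supremum norms. Suppose that, almost surely, $f_0$ is affine and $f=f_0$ on $\partial\mathcal Z$. Then the Busemann–Hausdorff volume of $\mathcal Z$ for the metric $\mathbb E|df(v)|$ is at least its volume for $\mathbb E|df_0(v)|$.*

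**Proof.** We may assume that the second metric is non-degenerate, since otherwise its volume is zero. Stack $N$ independent copies of the pair $(f,f_0)$. This gives two maps into $(\mathbb R^D)^N$, which we equip with the expected norm $N^{-1}\sum_i|y_i|$.

By the law of large numbers in $C(\mathcal Z\times S^{k-1})$, the pulled-back seminorms converge uniformly to the two metrics, almost surely. For large $N$ the affine map is injective, and Corollary 4.2 compares the two volumes. Let $N\to\infty$. ∎

## 5 Discussion

Passing from a random Riemannian metric to its expected norm loses the inner product, and with it the orthogonal projections that prove minimality in Euclidean space. We have shown that a random projection can always take their place. For $\ell_1^N$ its law is explicit.

Our result does not settle Busemann's conjecture for arbitrary norms, and it does not cover $\ell_p^n$ for $p>2$. The proof needs the norm to be a limit of sums of absolute values of linear forms. This structure gives both the Gaussian mixture of Proposition 3.1 and the graded ring of Lemma B.2.2.

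### Notations

| Symbol | Meaning |
|---|---|
| $V_F$, $I$ | Busemann–Hausdorff density, and the integral $k!\,\omega_k/V_F$ |
| $A$, $B$ | Matrices spanning the reference plane and a competing plane |
| $X=(x,\zeta)$, $\mathbb S$ | A point and the unit sphere of $\mathbb R^{k\times3}$ |
| $r_i$, $F$ | Length of $X^\top a_i$, and the sum of these lengths |
| $\Psi_B$, $\Omega$ | The matrix $\sum_i b_ia_i^\top/r_i$, and the integral (1) |
| $\mathcal D$, $M$ | Quaternionic Hessian and determinant |
| $\mathcal L$ | Complex Hessian |

## Appendix A. A primer on quaternionic Hessians

This material is known (Alesker, 2003; Wan & Wang, 2014). We include the short arguments to fix the conventions.

### A.1 Mixed determinants

Let $J(p,q)=(-\bar q,\bar p)$. Hermitian forms $S$ on $\mathbb C^{2k}$ are linear in their first argument, and we write $S(v)=S(v,v)$. Call $S$ **quaternionic** if $S(Jv)=S(v)$. In that case $\hat S(v,v')=-S(v,Jv')$ is an alternating bilinear form.

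A quaternionic form has an orthonormal eigenbasis $e_1,Je_1,\dots,e_k,Je_k$, with eigenvalues $\lambda_1,\lambda_1,\dots,\lambda_k,\lambda_k$. In the dual basis, $\hat S=\sum_a\lambda_a\,e_a^*\wedge(Je_a)^*$. Define a symmetric multilinear function $M$ by
$$\hat S_1\wedge\dots\wedge\hat S_k=M(S_1,\dots,S_k)\;\widehat{\mathrm{Id}}^{\wedge k}.$$
It has three properties.

**(M1)** We have $M(S):=M(S,\dots,S)=\prod_a\lambda_a$, which equals $(\det S)^{1/2}$ when $S\ge0$. By Minkowski's determinant inequality, $M^{1/k}$ is increasing and concave on non-negative forms.

**(M2)** If all $S_a\ge0$, then $M(S_1,\dots,S_k)\ge0$. By multilinearity it suffices to treat forms of rank two. For these $\hat S_a\wedge\hat S_a=0$, so $k!\,M(S_1,\dots,S_k)=M(\sum_aS_a)\ge0$.

**(M3)** If $v_0\ne0$ lies in the kernels of $S_1,\dots,S_{k-1}$, then for every quaternionic $R$,
$$M(S_1,\dots,S_{k-1},R)=R(v_0)\,m(S_1,\dots,S_{k-1}),\qquad m:=\frac{M(S_1,\dots,S_{k-1},\mathrm{Id})}{|v_0|^2}.$$
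To see this, take an orthonormal basis $e_a,Je_a$ with $e_1=v_0/|v_0|$. The forms $\hat S_a$ involve only the last $2k-2$ coordinates. So only $\hat R(e_1,Je_1)=R(e_1)$ contributes to the product.

### A.2 The Hessian

Since $W_v=\overline{Z_{Jv}}$, the form $\mathcal Du$ is quaternionic, and
$$\mathcal Du(v)=Z_v\overline{Z_v}u+Z_{Jv}\overline{Z_{Jv}}u.$$
This is a sum of four real second directional derivatives, so it is non-negative for convex $u$.

The chain rule reads
$$\mathcal D\,\Theta(u_1,u_2)(v)=\sum_a\Theta_a\,\mathcal Du_a(v)+\sum_{a,b}\Theta_{ab}\big(Z_vu_a\,\overline{Z_vu_b}+W_vu_a\,\overline{W_vu_b}\big),\tag{4}$$
and the last sum is non-negative when $\Theta$ is convex. For a function $g$ on $\mathbb R^3$ and $a\in\mathbb R^k$, the mixed derivatives cancel and leave
$$\mathcal D\big[g(X^\top a)\big](v)=\big(|a\cdot p|^2+|a\cdot q|^2\big)\,(\Delta g)(X^\top a).\tag{5}$$

**Rotations.** We have
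$$\begin{pmatrix}Z_v\\W_v\end{pmatrix}=\sum_a\begin{pmatrix}\partial_{x_a}&2\partial_{\zeta_a}\\2\partial_{\bar\zeta_a}&-\partial_{x_a}\end{pmatrix}\begin{pmatrix}p_a\\q_a\end{pmatrix}.$$
Each square matrix is a gradient in $\mathbb R^3$ contracted with the Pauli matrices. A rotation $O$ conjugates all of them by one element of $SU(2)$. Hence the Hessian of $X\mapsto u(XO)$ is unitarily equivalent to $\mathcal Du$ at $XO$.

**Integration by parts.** Regard $Z$ and $W$ as linear forms in $v$. The operators $d_Z=Z\wedge$ and $d_W=W\wedge$ act on functions with values in $\Lambda(\mathbb C^{2k})^*$. They anticommute, square to zero, and obey the graded Leibniz rule. Moreover, $\widehat{\mathcal Du}=d_Wd_Zu$.

Let $\Xi$ be a compactly supported $(2k-2)$-form killed by both operators. Two integrations by parts give
$$\int u\,\widehat{\mathcal Du'}\wedge\Xi=-\int d_Wu\wedge d_Zu'\wedge\Xi=\int u'\,\widehat{\mathcal Du}\wedge\Xi.\tag{6}$$

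## Appendix B. Proofs

### B.1 The upper bound

Let $\vartheta$ be the Euler vector field of $\mathbb R^{k\times3}$. At the point $X=(x,\zeta)$, let $v_X=(x,\zeta)\in\mathbb C^{2k}$.

**Lemma B.1.1.** *If $u$ is smooth and invariant, then $\mathcal Du(v_X,v)=\overline{Z_v}(\vartheta+1)u$. In particular, $\mathcal Du(v_X)=(\vartheta^2+\vartheta)u$. If $u$ is also homogeneous of degree $-1$, then $v_X$ lies in the kernel of $\mathcal Du$.*

**Proof.** The fields $\zeta\cdot\partial_\zeta-\bar\zeta\cdot\partial_{\bar\zeta}$ and $-\zeta\cdot\partial_x+2x\cdot\partial_{\bar\zeta}$ are complex combinations of generators of rotations. Therefore
$$(x\cdot\partial_x+2\zeta\cdot\partial_\zeta)u=\vartheta u,\qquad(-\zeta\cdot\partial_x+2x\cdot\partial_{\bar\zeta})u=0.$$
Apply $\overline{Z_v}$ to the first identity and $\overline{W_v}$ to the second, and add. We get
$$\mathcal Du(v_X,v)+\bar p\cdot\partial_xu-2\bar p\cdot\partial_xu-2\bar q\cdot\partial_{\bar\zeta}u=\overline{Z_v}\vartheta u.$$
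The first-order terms on the left add up to $-\overline{Z_v}u$. ∎

From now on, $m$ denotes the function of (M3) with $v_0=v_X$.

**Lemma B.1.2.** *If $F_0$ is admissible and $S=-\mathcal D(1/F_0)$, then $S\ge0$ and*
$$M(\mathcal DF_0)=2k\,F_0^{2k-1}\,m(S,\dots,S).$$

**Proof.** By (4),
$$\mathcal DF_0=F_0^2S+R,\qquad R(v)=\frac2{F_0}\big(|Z_vF_0|^2+|W_vF_0|^2\big).$$
The linear map $v\mapsto(Z_vF_0,W_vF_0)$ sends $v_X$ to $(F_0,0)$ and $Jv_X$ to $(0,-F_0)$. Its kernel is therefore complementary to the span of $v_X$ and $Jv_X$. On this kernel, $S=F_0^{-2}\mathcal DF_0\ge0$. The span lies in the kernel of $S$ by Lemma B.1.1. Thus $S\ge0$ and $M(S)=0$.

The form $R$ has rank two, so $\hat R\wedge\hat R=0$ and $M(\mathcal DF_0)=kF_0^{2k-2}M(S,\dots,S,R)$. Now use (M3) with $R(v_X)=2F_0$. ∎

**Lemma B.1.3.** *For smooth invariant functions $u_0,\dots,u_{k-1}$, homogeneous of degree $-1$, the integral*
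$$\int_{\mathbb S}u_0\;m(-\mathcal Du_1,\dots,-\mathcal Du_{k-1})$$
*is symmetric in all $k$ functions.*

**Proof.** Let $\chi$ be a smooth radial function, equal to $0$ near the origin and to $1$ near infinity. By (M3) and Lemma B.1.1,
$$\int u_0\,M(-\mathcal Du_1,\dots,-\mathcal Du_{k-1},\mathcal D\chi)\,dX=\int u_0\,m(-\mathcal Du_1,\dots,-\mathcal Du_{k-1})\,(\vartheta^2+\vartheta)\chi\,dX.$$
The function $u_0m$ is homogeneous of degree $-1-3(k-1)-2=-3k$, and $\int_0^\infty(\vartheta^2+\vartheta)\chi\,dr/r=1$. So the right side is the integral in the statement.

The left side is symmetric in $u_0,u_1$ by (6), because $\mathcal D\chi$ has compact support away from the origin. It is symmetric in $u_1,\dots,u_{k-1}$ by the symmetry of $M$. ∎

**Proof of Proposition 3.2.** Put $w_a=1/F_a$ and $S_a=-\mathcal Dw_a\ge0$ for $a=0,1$, and let $\rho=w_0/w_1$. Brackets indicate how often an argument is repeated. For $0\le j\le k-1$, set
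$$\Pi_j=\int_{\mathbb S}w_0\rho^j\;m\big(S_1[j],S_0[k-1-j]\big).$$
By Lemma B.1.2, the claim is that $\Pi_{k-1}\le\Pi_0$.

The function $w_0\rho^j=w_0^{j+1}w_1^{-j}$ is invariant, homogeneous of degree $-1$, and convex in $(w_0,w_1)$. By (4),
$$-\mathcal D(w_0\rho^j)\le(j+1)\rho^jS_0-j\rho^{j+1}S_1.$$
For $j\ge1$, Lemma B.1.3 and (M2) now give
$$\Pi_j=\int_{\mathbb S}w_1\;m\big(-\mathcal D(w_0\rho^j),S_1[j-1],S_0[k-1-j]\big)\le(j+1)\Pi_{j-1}-j\Pi_j.$$
Hence $\Pi_j\le\Pi_{j-1}$. ∎

### B.2 The lower bound

Throughout, $B$ has integer entries and rank $k$. Put $y_i=a_i\cdot x$ and $\xi_i=a_i\cdot\zeta$, so that $r_i^2=y_i^2+|\xi_i|^2$. Where all $\xi_i$ are non-zero, define
$$s_i=\log\frac{r_i+y_i}{|\xi_i|},\qquad z(X)=\sum_is_ib_i\in\mathbb R^k.$$
Each $s_i$ is a harmonic function of $(y_i,\xi_i)\in\mathbb R^3$, and $\partial s_i/\partial y_i=1/r_i$. Together with (5), this gives
$$\mathcal Dz_a=0\ \ (1\le a\le k),\qquad\frac{\partial z}{\partial x}=\Psi_B,\qquad|\xi_i|e^{\pm s_i}=r_i\pm y_i.\tag{7}$$

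#### From complex to quaternionic Hessians

For a function $h(t,\zeta)$ on an open subset of $\mathbb C^k\times\mathbb C^k$, let $\mathcal Lh$ be its complex Hessian in these $2k$ variables.

**Lemma B.2.1.** *Let $h$ be smooth and plurisubharmonic, and suppose that it depends on $t$ only through $\operatorname{Re}t$. Then $u(X)=h(z(X),\zeta)$ satisfies*
$$\mathcal Du\ge0,\qquad M(\mathcal Du)\ge8^k|\det\Psi_B|\,(\det\mathcal Lh)^{1/2}.$$

**Proof.** Let $Tv=(2Z_vz,2q)$. By (7), this is a block triangular complex linear map with determinant $4^k\det\Psi_B$. Put $S(v)=\mathcal Lh(Tv)$. Since $Z_v\zeta=2q$ and $Z_v\bar\zeta=0$, the chain rule gives
$$Z_v\overline{Z_v}u=S(v)+\partial_zh\cdot Z_v\overline{Z_v}z.$$
Add the same identity for $Jv$. The last terms cancel because $\mathcal Dz_a=0$, and we obtain $\mathcal Du(v)=S(v)+S(Jv)$.

These two non-negative Hermitian forms have the same eigenvalues. Minkowski's determinant inequality therefore yields
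$$\det\mathcal Du\ge4^k\det S=64^k(\det\Psi_B)^2\det\mathcal Lh.\qquad∎$$

#### A projective variety that measures $I(B)$

We use two classical results for the torus $\mathbb T=(\mathbb C^*)^k$.

- A projective $\mathbb T$-variety has a smooth projective equivariant resolution (Hironaka's theorem; Kollár, 2007, Chapter 3).
- A smooth projective $\mathbb T$-variety embeds equivariantly in a projective space on which $\mathbb T$ acts diagonally (Sumihiro, 1974).

We write $\tau=e^t\in\mathbb T$, coordinatewise.

**Lemma B.2.2.** *Let $0<\nu<I(B)$. There exist an integer $\kappa$, a non-zero homogeneous polynomial $Q(\zeta)$ of some degree $d$ that is divisible by $\zeta_1\prod_i\xi_i$, and a finite family $f=(f_\alpha)$ with the following properties.*

1. *Each $f_\alpha$ is a Laurent monomial in $\tau$ times a homogeneous polynomial of degree $\kappa$ in $\zeta$.*
2. *The family $f$ has no common zero on $\mathcal U=\mathbb T\times\{[\zeta]\in\mathbb P^{k-1}:Q(\zeta)\ne0\}$. The map $[f]$ identifies $\mathcal U$ with a Zariski open subset of a smooth projective variety $\mathcal Y$ of degree greater than $\nu\kappa^{2k-1}$.*
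3. *Whenever $Q(\zeta)\neq0$, we have $|f(e^{z(X)},\zeta)|\le C\,|Q(\zeta)|\,|X|^{\kappa-d}$.*

**Proof.** For $\mu\in\mathbb Z^k$, let $e_\mu=\tau^\mu\prod_i\xi_i^{|b_i\cdot\mu|}$, and set
$$\mathcal R=\bigoplus_{\mu\in\mathbb Z^k}e_\mu\,\mathbb C[\zeta].$$
By the triangle inequality, this is a subring of $\mathbb C[\tau^{\pm1},\zeta]$. We grade it by degree in $\zeta$, so that $e_\mu$ has degree $|B\mu|_1$ and $\mathcal R_0=\mathbb C$. By (7), $|e_\mu(e^{z(X)},\zeta)|$ is a product of $|B\mu|_1$ factors of the form $r_i\pm y_i$. Hence
$$|\phi(e^{z(X)},\zeta)|\le C_\phi|X|^l\qquad\text{for }\phi\in\mathcal R_l.\tag{8}$$

The hyperplanes $b_i^\perp$, for $b_i\ne0$, divide $\mathbb R^k$ into finitely many closed rational cones. On each cone, $e_\mu e_{\mu'}=e_{\mu+\mu'}$. By Gordan's lemma, $\mathcal R$ is finitely generated. A Riemann sum gives, as $l\to\infty$,
$$\dim\mathcal R_l=\sum_{|B\mu|_1\le l}\binom{l-|B\mu|_1+k-1}{k-1}\sim l^{2k-1}\int_{|Bx|_1\le1}\frac{(1-|Bx|_1)^{k-1}}{(k-1)!}\,dx=\frac{I(B)\,l^{2k-1}}{(2k-1)!}.$$

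Choose $l_0$ such that $\mathcal R_{l_0}$ generates $\bigoplus_j\mathcal R_{jl_0}$. It embeds $\mathcal Y_0=\operatorname{Proj}\mathcal R$ as a projective $\mathbb T$-variety of dimension $2k-1$ and degree $I(B)\,l_0^{2k-1}$. The function field of $\mathcal Y_0$ is $\mathbb C(\tau,\zeta_2/\zeta_1,\dots,\zeta_k/\zeta_1)$.

Take an equivariant resolution $\mathcal Y\to\mathcal Y_0$ and an equivariant embedding $[\eta_0:\eta_1:\cdots]$ of $\mathcal Y$ with diagonal action and $\eta_0\ne0$. Each ratio $\eta_a/\eta_0$ is a Laurent monomial in $\tau$ times a rational function of $[\zeta]$. Clear denominators and multiply by a power of $\prod_i\xi_i$. We may then assume that all the $\eta_a$ lie in one $\mathcal R_{l_1}$, each being a Laurent monomial times a polynomial.

The birational map $\mathbb T\times\mathbb P^{k-1}\dashrightarrow\mathcal Y$ is equivariant. So the largest open set on which it is an open immersion has the form $\mathbb T\times U_0$. Choose $Q$ to vanish outside $U_0$, and to be divisible by $\zeta_1\prod_i\xi_i$ and by the polynomial factor of $\eta_0$.

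For $j\ge1$, let $f$ consist of the products $Q\eta_a\phi$, where $\phi$ runs through a basis of $\mathcal R_{jl_0}$ made of Laurent monomials times polynomials. Then $\kappa=jl_0+l_1+d$. Property 1 holds, and property 3 follows from (8).

The span of $f$ contains $Q\eta_0\zeta_1^{jl_0}$, which does not vanish on $\mathcal U$. By the Segre embedding, $[f]$ extends to a closed embedding of $\mathcal Y$. Its hyperplane class is $jL+L'$, where $L$ is pulled back from $\mathcal Y_0$ and $L'$ comes from $\eta$. Both classes are nef, so
$$\deg\mathcal Y\ge(jL)^{2k-1}=I(B)\,(jl_0)^{2k-1}.$$
Since $l_1$ and $d$ do not depend on $j$, property 2 holds for large $j$. ∎

#### Construction of the admissible functions

Let $dd^c=\frac i\pi\partial\bar\partial$. On a compact connected Kähler manifold $(\mathcal Y,\omega)$ of dimension $r$, we use two results.

- Every smooth positive volume form of mass $\int\omega^r$ equals $(\omega+dd^c\psi)^r$ for a unique smooth $\psi$ with $\omega+dd^c\psi>0$ and $\max\psi=0$ (Yau, 1978).
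- The $\omega$-plurisubharmonic functions with supremum zero form a compact subset of $L^1(\mathcal Y)$ (Guedj & Zeriahi, 2005).

**Proof of Proposition 3.3.** Choose $\nu$ with $\lambda^2\,\Omega(A,B)<\nu<I(B)$ and apply Lemma B.2.2. The form $\omega=\kappa^{-1}dd^c\log|f|$ extends to a Kähler form on $\mathcal Y$, with $\int\omega^{2k-1}>\nu$. It is invariant under the compact torus, which translates $\operatorname{Im}t$.

*Step 1: the target density.* Let $K_j=\{X\ne0:|Q(\zeta)|\ge|X|^d/j\}$. This set is invariant under $(x,\zeta)\mapsto(|c|x,c\zeta)$ for $c\in\mathbb C^*$, and so is the function $z(X)$. The intersection of $K_j$ with $\{|\zeta|=1\}$ is compact. Define
$$g_j(z,\zeta)=\max\{F(X)^{-2k}:X=(x,\zeta)\in K_j,\ z(X)=z\},$$
with value zero if there is no such $X$. Then $g_j$ is upper semicontinuous, satisfies $g_j(z,c\zeta)=|c|^{-2k}g_j(z,\zeta)$, and has compact support in $\{Q\ne0\}$ modulo this scaling.

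Apply the area formula to $x\mapsto z(x,\zeta)$, which need not be injective. It gives
$$\int_{1\le|\zeta|\le e}g_j\,dz\,d\zeta\le\int_{1\le|\zeta|\le e}F^{-2k}|\det\Psi_B|\,dX=c_k\,\Omega(A,B).\tag{9}$$
The equality follows from (1), because the integrand is homogeneous of degree $-3k$.

*Step 2: the complex potential.* Let $g(t,\zeta)$ be a function on $\mathbb T\times\{Q\ne0\}$ with the same homogeneity as $g_j$. Restrict $g$ times Lebesgue measure to $\operatorname{Im}t\in[0,2\pi)^k$ and $1\le|\zeta|\le e$, and push it forward to $\mathcal U$. Denote the resulting measure by $[g]$. Inequalities between such functions are equivalent to inequalities between the densities of their measures.

Consider $h=|f|^{1/\kappa}e^\psi$, where $\psi$ is smooth on $\mathcal Y$ and $\omega+dd^c\psi>0$. Then $\log h$ is plurisubharmonic, and so is $h$. In the coordinates $\zeta=c\,(1,\zeta')$, we have $\log h=\log|c|+\phi(t,\zeta')$ with $dd^c\phi=\omega+dd^c\psi$. In the variables $(c,t,\zeta')$, the complex Hessian of $h$ has determinant
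$$h^{2k}\,\frac{\det(\phi_{a\bar b})}{4|c|^2}.$$

The product of a complex Hessian determinant and Lebesgue measure does not depend on the holomorphic coordinates. The integral of $1/(4|c|^2)$ over an annulus with ratio of radii $e$ is $\pi/2$. Also, $(dd^c\phi)^{2k-1}$ has density $(2k-1)!\,(2/\pi)^{2k-1}\det(\phi_{a\bar b})$. Therefore
$$\big[h^{-2k}\det\mathcal Lh\big]=\frac{(\pi/2)^{2k}}{(2k-1)!}\,(\omega+dd^c\psi)^{2k-1}.\tag{10}$$

By (9), the mass of $[16^{-k}\lambda^2g_j]$ is at most
$$16^{-k}\lambda^2(2\pi)^kc_k\,\Omega(A,B)=\frac{(\pi/2)^{2k}}{(2k-1)!}\,\lambda^2\,\Omega(A,B).$$
This is strictly smaller than the mass of (10), which does not depend on $\psi$. The density of $[16^{-k}\lambda^2g_j]$ is upper semicontinuous and compactly supported in $\mathcal U$. It is therefore bounded above, pointwise, by a smooth positive volume form on $\mathcal Y$ with the mass of (10). By averaging, we may take this form invariant under the compact torus.

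Yau's theorem provides $\psi_j$ with $\max\psi_j=0$ for which (10) equals this form. By uniqueness, $\psi_j$ is invariant too. So $h_j=|f|^{1/\kappa}e^{\psi_j}$ does not depend on $\operatorname{Im}t$, and
$$\det\mathcal Lh_j\ge16^{-k}\lambda^2h_j^{2k}g_j.$$

*Step 3: the pullback.* On $\{Q\ne0\}$, put $u_j(X)=h_j(z(X),\zeta)$. This function is smooth, positive and homogeneous of degree one. For $X\in K_j$, we have $g_j(z(X),\zeta)\ge F(X)^{-2k}$. Lemma B.2.1 gives $\mathcal Du_j\ge0$ on $\{Q\ne0\}$, and
$$M(\mathcal Du_j)^{1/k}\ge\Lambda\,u_j\quad\text{on }K_j,\qquad\text{where }\Lambda=\frac{2\,(\lambda|\det\Psi_B|)^{1/k}}F.\tag{11}$$
The function $\Lambda$ is invariant under $SO(3)$. Since $\psi_j\le0$, Lemma B.2.2 also gives, uniformly in $j$,
$$u_j(X)\le C\,|X|\,\big(|Q(\zeta)|/|X|^d\big)^{1/\kappa}.\tag{12}$$

Pass to a subsequence along which $\psi_j$ converges almost everywhere to a finite limit. The map $X\mapsto(z(X),\zeta)$ is a local diffeomorphism where $\Lambda>0$. Hence $u_j$ converges to a positive limit $u_\infty$ almost everywhere on $\{\Lambda>0\}$.

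*Step 4: smoothing and averaging.* Fix a smooth convex function $\beta$ on $[0,\infty)$ with $\beta(s)=1$ for $s\le1/2$ and $\beta(s)=s$ for $s\ge2$. The function $\Theta(a,b)=b\,\beta(a/b)$ is convex and non-decreasing in both variables. Extend $u_j$ by zero on $\{Q=0\}$, and set
$$\tilde u_j=\Theta(u_j,|X|/j),\qquad F_j(X)=\int_{SO(3)}\tilde u_j(XO)\,dO,$$
with normalised Haar measure.

By (12), $\tilde u_j=|X|/j$ near every non-zero point of $\{Q=0\}$. So $\tilde u_j$ is smooth away from the origin. By (4), $\mathcal D\tilde u_j\ge0$. Hence $F_j$ is admissible.

Let $K_j'=K_j\cap\{u_j>2|X|/j\}$. Near each point of $K_j'$ we have $\tilde u_j=u_j$. The concavity in (M1), the behaviour of $\mathcal D$ under rotations, and (11) give
$$M(\mathcal DF_j)^{1/k}(X)\ge\Lambda(X)\int_{SO(3)}(u_j\mathbf 1_{K_j'})(XO)\,dO.$$

Almost everywhere on the invariant set $\{\Lambda>0\}$, both $\tilde u_j$ and $u_j\mathbf 1_{K_j'}$ converge to $u_\infty$. Both are bounded by $C|X|$. By Fubini's theorem and bounded convergence, for almost every $X$ in this set, the last integral and $F_j(X)$ have the same positive limit. Thus
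$$\liminf_{j\to\infty}\frac{M(\mathcal DF_j)}{F_j^k}\ge\Lambda^k=2^k\lambda\,\frac{|\det\Psi_B|}{F^k}$$
almost everywhere on $\{\Lambda>0\}$. Where $\Lambda=0$, the inequality holds because $M(\mathcal DF_j)\ge0$. ∎
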